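# Risk Minimization from Adaptively Collected Data without Entropy Conditions: The Price of Policy Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

On independent data, empirical risk minimization (ERM) with a convex Lipschitz loss and a ridge penalty converges at a fast rate in every dimension. On contextual bandit data, the guarantees for importance sampling weighted ERM (ISWERM) require an entropy condition. We show that the condition can be dropped, and we determine what adaptivity then costs. With $T$ observations and importance weights at most $\gamma\ge2$, the worst-case excess risk exceeds that of non-adaptive logging by a factor of exact order $\log(eT/\gamma)$. If the data come in $B$ equal batches, the factor is $\log(e\min\{B,T/\gamma\})$. For the worst schedule of $B$ batches it is $\min\{B,\log(eT/\gamma)\}$. The lower bounds use an $\epsilon$-greedy logger with three actions. Downweighting the most recent observations removes the factor and attains the minimax rate for every sequence of exploration rates.

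## 1 Introduction

Bibaut et al. [1] analyze ISWERM on data logged by a contextual bandit algorithm. Their bounds look like the classical ones for independent data, with the sample size divided by the size of the importance sampling (IS) weights. No term accounts for adaptivity. These bounds all rest on uniform convergence, and hence on an entropy condition.

Independent data also admit a second kind of guarantee. Strongly convex ERM has excess risk $O(1/T)$ even when uniform convergence fails, because replacing one observation hardly moves the minimizer [3, 18]. That argument breaks on bandit data, where replacing one observation can change every later weight. Does its conclusion survive?

We show that it survives up to a logarithm, and that the logarithm is necessary. We first prove a risk inequality with no complexity term (Section 2). It yields rates for ISWERM and for a tapered variant that is minimax optimal (Section 3). We then prove lower bounds which show that the cost of adaptivity is governed by the number of time scales, counted backward from the end of the experiment, on which the logging policy is updated (Section 4). The results also hold for the unpenalized estimator of [1] when the loss itself is strongly convex (Section 5). Proofs are in the appendices.

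### 1.1 Setting

We observe $O_t=(X_t,A_t,Y_t)$ for $t\in[T]$. Given $\bar O_{t-1}=(O_1,\dots,O_{t-1})$, the observation $O_t$ has density $p_X(x)g_t(a\mid x)p_Y(y\mid x,a)$, where the logging policy $g_t$ is determined by $\bar O_{t-1}$.

Fix a reference conditional density $g^*$ and let $P_{g^*}$ have density $p_X\times g^*\times p_Y$. The IS weights $W_t=g^*(A_t\mid X_t)/g_t(A_t\mid X_t)$ are known. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

**Assumption 1 (Exploration).** There are deterministic $\gamma_t\ge1$ with $g^*\le\gamma_tg_t$ almost surely.

Consequently, for every $P_{g^*}$-integrable $\phi$,
$$
\mathbb E[W_t\phi(O_t)\mid\bar O_{t-1}]=P_{g^*}\phi,\qquad 0\le W_t\le\gamma_t,\qquad \mathbb E[W_t^2\mid\bar O_{t-1}]\le\gamma_t. \tag{1}
$$

An *update schedule* is a deterministic set $\mathcal T\subseteq[T]$ containing $1$. It divides time into batches, and $\tau(t)=\max\{s\in\mathcal T:s\le t\}$ is the start of the batch containing $t$. The logger *follows* $\mathcal T$ if each $g_t$ is determined by $\bar O_{\tau(t)-1}$. Every logger follows $[T]$, and non-adaptive loggers follow $\{1\}$.

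### 1.2 Penalized Importance Sampling Weighted Empirical Risk Minimization

**Assumption 2 (Convex Lipschitz loss).** $\mathcal F$ is a closed convex subset of a separable Hilbert space and contains $0$. The loss $\ell$ is measurable, $\ell(0,\cdot)$ is $P_{g^*}$-integrable, and each $\ell(\cdot,o)$ is convex and $L$-Lipschitz.

Fix $\lambda>0$. Define the reference risk, the penalized risk and the excess risk by
$$
R^*(f)=P_{g^*}\ell(f,\cdot),\qquad R_\lambda(f)=R^*(f)+\tfrac\lambda2\|f\|^2,\qquad \mathcal E(f)=R_\lambda(f)-\min_{\mathcal F}R_\lambda .
$$
For deterministic time weights $h_t>0$ that sum to one, let
$$
\hat f^h=\arg\min_{f\in\mathcal F}\Big\{\sum_{t=1}^Th_tW_t\,\ell(f,O_t)+\frac\lambda2\|f\|^2\Big\}.
$$
Ridge-penalized ISWERM, written $\hat f$, is the case $h_t=1/T$.

**Example 1 (Regression and classification).** Let $\|\varphi(x,a)\|\le1$ and predict by $\langle f,\varphi(x,a)\rangle$. The absolute, hinge and logistic losses have $L=1$.

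**Example 2 (Policy learning).** For rewards $y\in[0,1]$, the cost-sensitive hinge loss
$$\ell(f,o)=y\max_{a'}\{\mathbf 1(a'\ne a)+\langle f,\varphi(x,a')-\varphi(x,a)\rangle\}$$
has $L=2$, whatever the number of actions or features.

### 1.3 Related Literature

**Learning from adaptive data.** The guarantees of [1] depend on bracketing entropy. Those of Zhan et al. [21], Jin et al. [11] and Girard et al. [9] depend on covering numbers or combinatorial dimensions. Assumption 2 bounds none of these. Under it, uniform convergence can fail even for iid data [7, 18].

**Stability.** For iid data, $\mathbb E\,\mathcal E(\hat f)\lesssim L^2/(\lambda T)$ is classical [3, 18]. Klochkov and Zhivotovskiy [14] prove a high-probability bound for strongly convex ERM with an extra $\log T$, and Nguyen-Cung and Nguyen [16] take up the removal of that factor. These works assume independence. Online-to-batch conversion [12] uses only martingales, but it controls an average of minimizers rather than the final one.

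**Last iterates.** Our upper bound adapts the last-iterate analysis of gradient methods to exact minimization. Comparing an iterate with earlier ones is the method of Shamir and Zhang [19]. Our comparison weights follow Zamani and Glineur [20] and Liu and Zhou [15], and our taper is modeled on the step sizes of Defazio et al. [6]. Harvey et al. [10] use a self-bounding variance argument, as we do, and prove that the last iterate of gradient descent loses a logarithm. Their logarithm is an optimization effect and occurs without any noise. Ours occurs for an exact minimizer and disappears when the data are independent.

**Lower bounds for convex ERM.** We use Feldman's device [7] of a codeword missed by the sample. Parameters that store the sample in order to select a bad direction appear in [4, 17]. Those constructions use iid data, so they cannot exceed the stability bound. Our logger writes codewords into residues of counts, in the manner of quantization index modulation [5]. The new step is to make a single convex loss decode such messages on many time scales at once.

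## 2 A Risk Inequality for IS Weighted Convex Minimization

Let $H_t=\sum_{s\ge t}h_s$ be the weight that remains at round $t$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold.

(a) If the logger follows $\mathcal T$, then
$$
\mathbb E\,\mathcal E(\hat f^h)\le\frac{2L^2}{\lambda}\sum_{t=1}^T\frac{h_t^2\gamma_t}{H_{\tau(t)}}.
$$

(b) Let $V=\sum_th_t^2\gamma_t/H_t$ and $J=\max_th_t^2\gamma_t^2/H_t$. For every logger and every $q\ge1$, with probability at least $1-e^{-q}$,
$$
\mathcal E(\hat f^h)\lesssim\frac{L^2}{\lambda}\,(Vq+Jq^2).
$$

**Remark 1 (Stability within a batch).** For $\mathcal T=\{1\}$, part (a) is the classical stability bound. In general, the proof applies stability to each batch only at the moment it ends, before the logger can react to it. A pathwise inequality then carries the error to the final minimizer and multiplies it by $1/H_{\tau(t)}$. Late batches are therefore the expensive ones.

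## 3 Applications to Guarantees for ISWERM

We count the dyadic scales of remaining time on which updates occur:
$$
K_{\mathcal T}(r)=\#\big\{\lfloor\log_2(T-t+1)\rfloor:\ t\in\mathcal T,\ T-t+1\ge r\big\}.
$$
Since $1\in\mathcal T$, this is at least one for $r\le T$.

**Theorem 2 (ISWERM).** Suppose Assumptions 1 and 2 hold with $\max_t\gamma_t\le\gamma\le T$, and let $n=T/\gamma$. If the logger follows $\mathcal T$, then
$$
\mathbb E\,\mathcal E(\hat f)\le 7K_{\mathcal T}(\gamma)\frac{L^2}{\lambda n}.
$$
For every logger and $1\le q\le n$, with probability at least $1-2e^{-q}$,
$$\mathcal E(\hat f)\lesssim \frac{L^2q\log(en)}{\lambda n}.$$

Now let $n_t=\sum_{s=t}^T1/\gamma_s$ and $n_{T+1}=0$. *Tapered ISWERM* uses the weights
$$
h_t=\frac{n_t^2-n_{t+1}^2}{n_1^2}.
$$
When $\gamma_t$ is constant, these decrease linearly in $t$.

**Theorem 3 (Tapered ISWERM).** Under Assumptions 1 and 2, for every logger,
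$$
\mathbb E\,\mathcal E(\hat f^h)\le\frac{8L^2}{\lambda n_1}.
$$
For $1\le q\le n_1$, we have $\mathcal E(\hat f^h)\lesssim L^2q/(\lambda n_1)$ with probability at least $1-e^{-q}$. Conversely, if $n_1\ge1$, every estimator has worst-case expected excess risk at least $L^2/(128\lambda n_1)$, even under non-adaptive logging.

In particular, the choice $\lambda=4L/(r\sqrt{n_1})$ gives
$$
\mathbb E R^*(\hat f^h)-\inf_{f\in\mathcal F,\ \|f\|\le r}R^*(f)\le\frac{4Lr}{\sqrt{n_1}}.
$$

**Remark 2 (Comparison to Bibaut et al. [1]).** With the variance bound supplied by strong convexity, Theorem 3 of [1] gives the rate $n^{-2/(2+p)}$ under bracketing entropy $\epsilon^{-p}$ with $p<2$. Theorem 2 gives $\log(en)/n$ with no entropy condition. The two results need different geometry: ours requires strong convexity in a norm in which each loss is Lipschitz. Stochastic gradient methods also give dimension-free rates in this setting. Theorems 2 and 3 concern the weighted empirical risk minimizer itself.

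## 4 The Price of Policy Updates

An *$\epsilon_t$-greedy logger* plays uniformly with probability $\epsilon_t$ and otherwise follows a rule $\pi_t$ determined by the past. With a uniform reference, it satisfies Assumption 1 with $\gamma_t=1/\epsilon_t$.

**Theorem 4 (Lower bound).** There are universal constants $c,C_0>0$ such that the following holds. Let $\gamma\ge2$, $\epsilon_t\in[1/\gamma,1]$, $n=T/\gamma$ and $\bar n=\sum_t\epsilon_t$. Let $t_1<\dots<t_m$ be rounds, put $N_j=T-t_j+1$, and suppose that
$$
\epsilon_t=1/\gamma\ \text{ for }t\ge t_1,\qquad N_{j+1}\le N_j/128\ \text{ for }j<m,\qquad N_m\ge C_0\gamma\bar n^{2/3}.
$$
Then, for any $L,\lambda>0$, there exist

- a three-action problem with uniform $g^*$ that satisfies Assumption 2 in dimension $O(T^2)$ and whose risk $R^*$ is minimized at $0$, and
- an $\epsilon_t$-greedy logger whose rule changes only at $t_1,\dots,t_m$,

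such that, with probability at least $1/2$,
$$
\mathcal E(\hat f)\ \ge\ R^*(\hat f)-R^*(0)\ \ge\ c\,m\,\frac{L^2}{\lambda n}.
$$

For $\gamma_t\equiv\gamma$, define the price of a schedule as
$$
\Pi(\mathcal T)=\frac{\lambda n}{L^2}\sup\mathbb E\,\mathcal E(\hat f).
$$
The supremum is over all problems and loggers that satisfy Assumptions 1 and 2 and follow $\mathcal T$.

**Theorem 5 (Sharp rates).** For $2\le\gamma\le T$ and every schedule,
$$
K_{\mathcal T}(\gamma n^{2/3})\lesssim\Pi(\mathcal T)\lesssim K_{\mathcal T}(\gamma).
$$
In particular, the following orders are exact up to universal constants.

| Schedule | Price |
|---|---|
| No updates, or updates at $1,2,4,8,\dots$ | $1$ |
| $B$ equal batches | $\log(e\min\{B,n\})$ |
| Worst schedule with at most $B$ batches | $\min\{B,\log(en)\}$ |
| An update at every round | $\log(en)$ |

**Remark 3 (Decaying exploration).** Fix $\beta\in(0,1)$ and let $\gamma_t=t^\beta$. For large $T$, apply Theorem 4 with $\gamma=(T/2)^\beta$, $\epsilon_t=\max\{t^{-\beta},1/\gamma\}$ and $t_1>T/2$. Then $\bar n$ is of order $T^{1-\beta}$, so $m$ can be of order $\log T$. Together with Theorem 2, this shows that the worst-case rate of ISWERM is $T^{-(1-\beta)}\log T$. The tapered estimator has rate $T^{-(1-\beta)}$.

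**Remark 4 (Comparison to Zhan et al. [21]).** For policy classes of finite Natarajan dimension, [21] recommend $h_t\propto1/\gamma_t$. When $\gamma_t$ is constant these weights are equal, so in our setting they incur the logarithm. The taper corrects for dependence, and it matters even when all rounds have the same exploration rate.

The same logger shows that no bound like Theorem 2 can follow from stability alone.

**Proposition 1 (Stability does not imply generalization).** Let $T$ be a large multiple of $4$. There are a $\frac12$-greedy logger with one update, a loss with values in $[0,1]$, and a learning rule $\tilde f$ with two properties. Replacing one pair $(W_t,O_t)$ changes $\ell(\tilde f,\cdot)$ by $O(1/T)$ in supremum norm. Nevertheless, with probability at least $1/2$,
$$
R^*(\tilde f)-\frac1T\sum_tW_t\ell(\tilde f,O_t)\gtrsim1 .
$$

For iid data, the same stability forces this gap to be $O_P(T^{-1/2})$ [3].

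## 5 Strongly Convex Losses using Unpenalized ISWERM

The estimator studied in [1] has no penalty. The same rates hold for it when the loss supplies the curvature.

**Theorem 6.** Add to Assumption 2 that each $\ell(\cdot,o)$ is $\lambda$-strongly convex. Replace $\hat f^h$ by any measurable minimizer of $\sum_th_tW_t\ell(f,O_t)$ over $\mathcal F$, and replace $\mathcal E(f)$ by $R^*(f)-\min_{\mathcal F}R^*$. Then Theorems 1–5 remain true with different universal constants, and with $2e^{-q}$ added to the failure probabilities of the upper bounds.

## 6 Conclusions and Future Work

Strongly convex ISWERM needs no entropy condition. Adaptive logging costs it a logarithmic factor in the worst case, and a taper removes that factor.

The lower bound has small constants, and its logger is designed to cause overfitting. We do not claim that reward-maximizing algorithms behave this way. Two questions remain open. Theorem 5 need not be tight for schedules whose update scales lie mostly within the last $\gamma n^{2/3}$ rounds. We also do not know whether the product $q\log(en)$ in Theorem 2 can be replaced by a sum.

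---

# Supplementary Material

## A Proof of the risk inequality

### A.1 Preliminary lemmas

We use two standard inequalities.

- **Freedman [8].** If a martingale $\mathcal M_t$ starts at zero, has increments at most $b$, and has total conditional variance at most $v$, then $\Pr(\max_t\mathcal M_t\ge a)\le\exp\{-a^2/(2v+2ab/3)\}$ for $a>0$.
- **Efron–Stein [2, Theorem 3.1].** If $Z$ is a square-integrable function of independent variables, and $Z_t$ is a square-integrable function of all of them except the $t$-th, then $\operatorname{Var}Z\le\sum_t\mathbb E(Z-Z_t)^2$.

A $\lambda$-strongly convex function $F$ with minimizer $u$ on a convex set satisfies
$$
F(f)-F(u)\ge\tfrac\lambda2\|f-u\|^2. \tag{2}
$$

**Lemma 1.** Let $F,F'$ be $\lambda$-strongly convex on the same convex set, with minimizers $u,u'$. If $F-F'$ is $G$-Lipschitz, then $\|u-u'\|\le G/\lambda$.

*Proof.* Adding (2) for $F$ and for $F'$ gives $\lambda\|u-u'\|^2\le(F-F')(u')-(F-F')(u)$. ∎

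In the rest of this appendix, rescale so that $L=\lambda=1$. Let $u_0$ minimize $R_\lambda$. Lemma 1, applied to $R_\lambda$ and $\frac12\|\cdot\|^2$, gives $\|u_0\|\le1$. Subtracting $\ell(u_0,o)$ from the loss, we may assume $\ell(u_0,\cdot)=0$. Put
$$
\rho(f)=R^*(f)+\langle u_0,f-u_0\rangle .
$$
Then $\mathcal E(f)=\rho(f)+\frac12\|f-u_0\|^2$. Hence $\rho(u_0)=0$, and $\rho\ge0$ by (2).

Partition $[T]$ into deterministic consecutive blocks $I_1,\dots,I_B$. Let $w_b=\sum_{t\in I_b}h_t$ and $\bar H_b=\sum_{b'\ge b}w_{b'}$, with $\bar H_{B+1}=0$. Define
$$
\Phi_b(f)=\sum_{t\in I_b}h_t\{W_t\ell(f,O_t)+\langle u_0,f-u_0\rangle\},\qquad
F_b(f)=\tfrac12\|f-u_0\|^2+\sum_{b'\le b}\Phi_{b'}(f),
$$
and let $u_b$ minimize $F_b$ over $\mathcal F$. The function $F_B$ differs from the objective of $\hat f^h$ by a constant, so $u_B=\hat f^h$. The centered contribution of block $b$ is
$$
D_b=w_b\rho-\Phi_b=\sum_{t\in I_b}h_t\{R^*-W_t\ell(\cdot,O_t)\}.
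$$
By (1), $D_b(u)$ has conditional mean zero whenever $u$ is determined by the data before $I_b$.

Set $c_0=1$ and $c_s=1/\bar H_{s+1}-1/\bar H_s$ for $1\le s<B$. These are positive, and $\sum_{s<b}c_s=1/\bar H_b$, where such sums start at $s=0$. Let $Q_0=Z_0=0$, and for $b\ge1$ let
$$
Q_b=\frac{w_b}{\bar H_b}\rho(u_b)+\bar H_{b+1}\sum_{s<b}c_s\rho(u_s),\qquad
Z_b=Q_b+\sum_{s<b}c_s\{F_b(u_s)-F_b(u_b)\}.
$$

**Lemma 2 (Pathwise inequality).** We have $Z_b\ge\frac12\sum_{s<b}c_s\|u_s-u_b\|^2$ and $Z_B\ge\mathcal E(\hat f^h)$. Moreover,
$$
Z_b-Z_{b-1}\le\sum_{s<b}c_s\{D_b(u_b)-D_b(u_s)\}. \tag{3}
$$

*Proof.* The first claim follows from (2) and $Q_b\ge0$. For the second, note that $Q_B=\rho(u_B)$ and apply (2) to the term $s=0$.

For $1\le b<B$ we have $\bar H_{b+1}c_b=w_b/\bar H_b$. Together with $\rho(u_0)=0$, this gives $Q_{b-1}=\bar H_b\sum_{s<b}c_s\rho(u_s)$ for all $1\le b\le B$. Therefore
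$$
Q_b-Q_{b-1}=w_b\sum_{s<b}c_s\{\rho(u_b)-\rho(u_s)\}.
$$
The sum in $Z_{b-1}$ can be extended to $s=b-1$, since that term is zero. Also,
$$F_b(u_b)\ge F_{b-1}(u_{b-1})+\Phi_b(u_b),$$
which is the be-the-leader step of [13]. So the sum in $Z_b$ exceeds the sum in $Z_{b-1}$ by at most $\sum_{s<b}c_s\{\Phi_b(u_s)-\Phi_b(u_b)\}$. Adding the two increments gives (3). ∎

Summing (3) and taking expectations yields
$$
\mathbb E\,\mathcal E(\hat f^h)\le\sum_{b=1}^B\frac{\mathbb E D_b(u_b)}{\bar H_b}. \tag{4}
$$

**Lemma 3 (One block).** Always, $\mathbb ED_b(u_b)\le2w_b^2+\sum_{t\in I_b}h_t^2\gamma_t$. If the policies $g_t$, $t\in I_b$, are determined by the data before $I_b$, then $\mathbb ED_b(u_b)\le2\sum_{t\in I_b}h_t^2\gamma_t$.

*Proof.* Let $S=\sum_{t\in I_b}h_tW_t$. Let $u^-$ minimize $F_b$ after all terms $h_tW_t\ell(\cdot,O_t)$ with $t\in I_b$ are removed. Then $\mathbb ED_b(u^-)=0$, and $\|u_b-u^-\|\le S$ by Lemma 1. Since $D_b$ is $(w_b+S)$-Lipschitz,
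$$
\mathbb ED_b(u_b)\le\mathbb E[(w_b+S)S]\le2w_b^2+\sum_{t\in I_b}h_t^2\gamma_t .
$$

For the second claim, remove only the loss term of round $t$ and call the minimizer $u^{-t}$. Given the data before $I_b$, it is independent of $(W_t,O_t)$. So the $t$-th summand of $D_b$ has mean zero at $u^{-t}$. This summand is $h_t(1+W_t)$-Lipschitz, and $\|u_b-u^{-t}\|\le h_tW_t$. Its mean at $u_b$ is therefore at most $h_t^2\mathbb E[W_t+W_t^2]\le2h_t^2\gamma_t$. ∎

### A.2 Proof of Theorem 1

Part (a) follows from (4) and Lemma 3, with the batches as blocks.

For part (b), first consider arbitrary blocks and define
$$
\xi_b=\sum_{s<b}c_s\{D_b(u_{b-1})-D_b(u_s)\},\qquad
\eta_b=\frac1{\bar H_b}\Big(\sum_{t\in I_b}h_t(1+W_t)\Big)^2 .
$$
The variable $\xi_b$ has conditional mean zero. Both $D_b$ and $\Phi_b$ are $(\bar H_b\eta_b)^{1/2}$-Lipschitz, so Lemma 1 gives $D_b(u_b)-D_b(u_{b-1})\le\bar H_b\eta_b$. By Cauchy–Schwarz and Lemma 2,
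$$\sum_{s<b}c_s\|u_{b-1}-u_s\|\le(2Z_{b-1}/\bar H_b)^{1/2}.$$
Thus (3) implies
$$
Z_b\le Z_{b-1}+\xi_b+\eta_b,\qquad|\xi_b|\le\sqrt{2\eta_bZ_{b-1}}. \tag{5}
$$

Now take single rounds as blocks. By (1), $0\le\eta_t\le4J$ and $\sum_t\mathbb E[\eta_t\mid\bar O_{t-1}]\le4V$. Hence $Z_t\le4V+\mathcal M_t$ for the martingale
$$
\mathcal M_t=\sum_{s\le t}\big(\xi_s+\eta_s-\mathbb E[\eta_s\mid\bar O_{s-1}]\big).
$$
Let $z=384Vq+196Jq^2$, and stop at the first $t$ with $Z_t>z$. By (5), the stopped martingale has increments at most $\sqrt{8Jz}+4J\le5\sqrt{Jz}$. Its total conditional variance is at most $(4z+8J)\,4V\le24Vz$. If $Z_t>z$, then $\mathcal M_t\ge z/2$. Freedman's inequality gives
$$
\Pr\big(\max_tZ_t>z\big)\le\exp\Big(-\frac{z}{192V+7\sqrt{Jz}}\Big)\le e^{-q}. \tag{6}
$$
Since $\mathcal E(\hat f^h)\le Z_T$, part (b) follows. ∎

The proof of (6) also applies to an initial run of single-round blocks, with $V$ and $J$ computed over that run only.

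## B Proof of the excess risk bounds for ISWERM

### B.1 Proof of Theorem 2

Again take $L=\lambda=1$. Keep as separate blocks the batches that start with at least $\gamma$ rounds remaining. Merge the other batches, if there are any, into one final block of length less than $\gamma$.

By Lemma 3, a kept batch $I_b$ that starts with $N_b$ rounds remaining contributes at most $2|I_b|/(nN_b)$ to (4). The batches with $N_b\in[2^i,2^{i+1})$ have total length less than $2^{i+1}$, so together they contribute at most $4/n$. The merged block contributes at most $3/n$. The total is at most $7K_{\mathcal T}(\gamma)/n$.

For the tail bound, put $k=\lceil\gamma q\rceil\le T$. Use single-round blocks up to $T-k$, followed by one block of length $k$. On the initial run, $V\le\log(n)/n$ and $J\le1/(nq)$. By (6), $Z_{B-1}\lesssim q\log(en)/n$ with probability at least $1-e^{-q}$.

By Freedman's inequality, $\sum_{t>T-k}W_t\lesssim k$ with probability at least $1-e^{-q}$. On that event $\eta_B\lesssim k/T\le2q/n$. Finally, (5) gives $Z_B\le2Z_{B-1}+2\eta_B$. ∎

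### B.2 Proof of Theorem 3

We have $H_t=n_t^2/n_1^2$ and $h_t\le2n_t/(\gamma_tn_1^2)$. Hence $V\le4/n_1$ and $J\le4/n_1^2$, and the upper bounds follow from Theorem 1.

The converse is a standard two-point argument. Take two actions, uniform $g^*$, $g_t(1\mid x)=1/(2\gamma_t)$, $\mathcal F=\mathbb R$ and $\ell(f,o)=-Lyf\,\mathbf 1(a=1)$. Outcomes are signs. They have mean $\pm\kappa$ under action 1, where $\kappa=1/(2\sqrt{n_1})$, and mean zero under the other action. Then
$$\mathcal E(f)=\frac\lambda2\Big(f\mp \frac{L\kappa}{2\lambda}\Big)^2.$$
The Kullback–Leibler divergence between the two laws of the data is
$$\frac{n_1}2\,\kappa\log\frac{1+\kappa}{1-\kappa}\le2n_1\kappa^2=\frac12.$$
By Pinsker's inequality their total variation distance is at most $1/2$. So under one of the two laws, the estimator fails to have the correct sign with probability at least $1/4$. On that event $\mathcal E\ge L^2/(32\lambda n_1)$. ∎

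## C Proof of the results on policy updates

### C.1 Proof of Theorem 4

At each update, the logger finds a codeword that no earlier observation penalizes. During the next batch it writes that word into counts of its exploratory actions. A convex term in the loss then moves the minimizer to all $m$ words at once. Each word adds a constant multiple of $L^2/(\lambda n)$ to the risk.

**Normalization.** Let $L'=L/4$ and $\omega_t=W_t/\gamma\in[0,1]$. We construct a convex $4$-Lipschitz loss $\psi$ on a Euclidean space and set
$$
f=\frac{L'}{\lambda n}u,\qquad \ell(f,o)=\frac{L'^2}{\lambda n}\psi(u,o).
$$
Then $\ell$ is $L$-Lipschitz, and $\hat f$ corresponds to the minimizer $\hat u$ of
$$
\tfrac12\|u\|^2+\sum_t\omega_t\psi(u,O_t). \tag{7}
$$
It suffices to show that $P_{g^*}\psi(u,\cdot)$ is nonnegative, vanishes at $u=0$, and is $\gtrsim m$ at $\hat u$ with probability at least $1/2$.

**Scales and codes.** Let $M=2^{13}$ and $C_0=24\cdot10^5M$. For $1\le j\le m$, let $d_j$ be the largest power of two not exceeding $N_j/(12M\gamma)$. The hypotheses give $\bar n\ge n\ge C_0\bar n^{2/3}$, so $\bar n\ge1$. They also give
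$$
d_{j+1}\le d_j/128,\qquad d_m\ge10^5\bar n^{2/3},\qquad n\ge12Md_1.
$$
Let $d_0$ be a power of two in $[5T^2,10T^2]$. For $0\le j\le m$, the *level-$j$ cells* are the $d_j$ equal half-open subintervals of $[0,1)$. Write $i(x)$ for the index of the level-0 cell containing $x$.

For $j\ge1$, choose a code $\mathcal C_j\subset\{0,1\}^{d_j}$ whose words are at Hamming distance at least $d_j/4$ from one another and from zero. By Hoeffding's inequality, a Hamming ball of radius $d_j/4$ covers at most a fraction $e^{-d_j/8}$ of the cube. Greedy selection therefore gives $|\mathcal C_j|\ge e^{d_j/8}-1$.

For a word $v$, write $\bar v=2v-\mathbf 1\in\{\pm1\}^{d_j}$. Distinct words satisfy $\langle\bar v,\bar v'\rangle\le d_j/2$. Put
$$
p_j=\frac{d_j}{32\bar n}\le\frac12,\qquad s_j=\frac{3\gamma}{2N_jp_j}\le\frac{\bar n}{d_j^2}.
$$
Since $\bar n\le d_m^{3/2}$, we have $s_j\sqrt{d_j}\le(d_m/d_j)^{3/2}$, and so
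$$
\sum_js_j\sqrt{d_j}\le2. \tag{8}
$$

**The distribution.** The actions are $0,1,2$, and $X$ is uniform on $[0,1)$. The outcome $Y=(\sigma,S_1,\dots,S_m)$ is independent of $(X,A)$ and has independent components. Here $\sigma$ is a uniform sign, and $S_j$ contains each word of $\mathcal C_j$ independently with probability $p_j$.

**A convex decoder.** For an integer vector $z$, let $|z|_\circ=\sum_i\operatorname{dist}(z_i,2M\mathbb Z)$. This satisfies the triangle inequality, and $|z|_\circ\le\|z\|_1$. For binary vectors, $|Mv-Mv'|_\circ$ is $M$ times the Hamming distance.

Index $\theta\in\mathbb R^{d_0}$ by the level-0 cells. Let $\nu_j(\theta)\in\mathbb Z^{d_j}$ count the coordinates with $|\theta_i|=1$ inside each level-$j$ cell. Let $\Theta$ be the set of $\theta$ such that:

1. every $|\theta_i|$ lies in $[0,\frac12]\cup\{1\}$;
2. $\|\theta\|^2\le2n$;
3. for each $1\le j\le m$, some $v\in\mathcal C_j$ satisfies $|\nu_j(\theta)-Mv|_\circ\le Md_j/16$.

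The word in condition 3 is unique. Call it $v_j(\theta)$. For $\theta\in\Theta$ and $\alpha\in[0,1]^m$, define two vectors in $\mathbb R^{d_0}\times\dots\times\mathbb R^{d_m}$:
$$
\begin{aligned}
U(\theta)&=\big(\theta/2,\ \bar v_1(\theta),\ \dots,\ \bar v_m(\theta)\big),\\
G(\theta,\alpha)&=\big(\theta/2,\ -(1+\alpha_1)\bar v_1(\theta),\ \dots,\ -(1+\alpha_m)\bar v_m(\theta)\big).
\end{aligned}
$$
Both have squared norm at most $n/2+8d_1\le n$.

**Lemma 4.** The function
$$
\Gamma(u)=\max\Big\{0,\ \sup_{\theta\in\Theta,\ \alpha\in[0,1]^m}\Big[\tfrac18\|\theta\|^2+\langle G(\theta,\alpha),u-U(\theta)\rangle\Big]\Big\}
$$
is convex and $\sqrt n$-Lipschitz, and $\Gamma(0)=0$. For all $\theta\in\Theta$ and $\alpha\in[0,1]^m$, the vector $G(\theta,\alpha)$ is a subgradient of $\Gamma$ at $U(\theta)$.

*Proof.* Words are far from zero, so
$$\|\theta\|^2\ge|\nu_1(\theta)|_\circ\ge Md_1/4-Md_1/16\ge32d_1.$$
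At $u=0$, the affine piece indexed by $(\theta,\alpha)$ equals
$$-\tfrac18\|\theta\|^2+\sum_j(1+\alpha_j)d_j\le-\tfrac18\|\theta\|^2+4d_1\le0.$$
Hence $\Gamma(0)=0$. As a supremum of affine functions with slopes of norm at most $\sqrt n$, $\Gamma$ is convex and $\sqrt n$-Lipschitz.

Next we show that, for $\theta,\theta'\in\Theta$,
$$
\sum_j\|\bar v_j(\theta)-\bar v_j(\theta')\|^2\le\tfrac18\|\theta-\theta'\|^2. \tag{9}
$$
This is trivial if all the words agree. Otherwise let $j$ be the first level at which they differ. The left side is at most $4\sum_{k\ge j}d_k\le8d_j$. On the other hand,
$$|\nu_j(\theta)-\nu_j(\theta')|_\circ\ge Md_j/4-2Md_j/16=Md_j/8.$$
So there are at least $Md_j/8$ coordinates at which exactly one of $\theta,\theta'$ has modulus one. By condition 1, $\|\theta-\theta'\|^2\ge Md_j/32=256d_j$. This proves (9).

The vectors $\bar v_j(\theta)$ and $\bar v_j(\theta')$ have equal norms. Therefore the piece indexed by $(\theta,\alpha)$, evaluated at $U(\theta')$, equals
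$$
\tfrac18\|\theta'\|^2-\tfrac18\|\theta-\theta'\|^2+\sum_j\frac{1+\alpha_j}2\|\bar v_j(\theta)-\bar v_j(\theta')\|^2 .
$$
By (9), this is at most $\frac18\|\theta'\|^2$. Every piece indexed by $(\theta',\alpha)$ attains that value at $U(\theta')$, so its slope is a subgradient there. ∎

The range of subgradients indexed by $\alpha$ is what allows the scales to coexist. Later observations will push against each codeword, and $\Gamma$ absorbs these forces without the minimizer moving.

**The loss.** Write $u=(u^0,u^1,\dots,u^m)$ and define
$$
\chi_j(z,S)=s_j\max\big(\{0\}\cup\{\langle z,\bar v\rangle-\tfrac34d_j:v\in S\}\big),
$$
$$
\psi(u,o)=-\mathbf 1(a=1)\,\sigma\,u^0_{i(x)}+\frac{\Gamma(u)}n+\mathbf 1(a=2)\sum_{j=1}^m\chi_j(u^j,S_j).
$$
This loss is convex. By (8) and Lemma 4, its Lipschitz constant is at most $3+n^{-1/2}\le4$. The first term has mean zero under $P_{g^*}$. The other terms are nonnegative and vanish at $u=0$. So the reference risk is nonnegative and vanishes at $0$.

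**The logger.** Before round $t_1$, the greedy action is $1$ everywhere. It will always be $0$ or $1$. Call round $t$ a *mark* if $A_t=1$ and $\pi_t(X_t)=0$.

Put $t_{m+1}=T+1$. Batch $j$ consists of the $k_j=t_{j+1}-t_j\ge N_j/2$ rounds starting at $t_j$. At round $t_j$ the logger takes three steps.

1. It picks the first word $v_j\in\mathcal C_j$ that lies in no set $S_{j,t}$ with $t<t_j$ and $A_t=2$. If there is none, it picks the first word of $\mathcal C_j$.
2. It counts the marks made so far in each level-$j$ cell, obtaining $z^j\in\mathbb Z^{d_j}$. It sets $\mu^j=(Mv_j-z^j)\bmod 2M$, with coordinates in $[0,2M)$.
3. In level-$j$ cell $i$, it makes action $0$ greedy on the initial subinterval of length $3\gamma\mu^j_i/k_j$, and action $1$ greedy elsewhere. It keeps this rule throughout batch $j$.

The subinterval fits inside the cell, since $3\gamma\cdot2M/k_j\le12M\gamma/N_j\le1/d_j$.

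Let $\zeta^j_i$ be the number of marks in level-$j$ cell $i$ during batch $j$. A given non-greedy action has probability $1/(3\gamma)$. So, given $\bar O_{t_j-1}$, the count $\zeta^j_i$ is binomial with mean $\mu^j_i$.

**A good event.** Let $\bar W=T^{-1}\sum_tW_t$ and
$$
\alpha_j=s_j\,\#\{t\ge t_j:A_t=2,\ v_j\in S_{j,t}\}.
$$
Consider the following five events.

(E1) *The indices $i(X_t)$ are distinct.* This fails with probability at most $T^2/(2d_0)\le1/10$.

(E2) *$|\bar W-1|\le4/\sqrt n$.* By (1), $\operatorname{Var}\bar W\le1/n$, so this fails with probability at most $1/16$.

(E3) *Step 1 finds a word outside the earlier sets, for every $j$.* Action 2 is never greedy. Hence the indicators $\mathbf 1(A_t=2)$ are independent Bernoulli$(\epsilon_t/3)$ variables, independent of the sequence of outcomes. By Chebyshev's inequality, their sum exceeds $\bar n$ with probability at most $1/\bar n$.

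Condition on indicators whose sum is at most $\bar n$. The words of $\mathcal C_j$ are then missed independently, each with probability at least $(1-p_j)^{\bar n}\ge e^{-d_j/16}$. The probability that no word is missed is at most
$$\exp\{-(e^{d_j/8}-1)e^{-d_j/16}\}\le e^{-d_j/16}.$$
So (E3) fails with probability at most $1/\bar n+\sum_je^{-d_j/16}$.

(E4) *$\|\zeta^j-\mu^j\|_1\le Md_j/32$ for every $j$.* Condition on $\bar O_{t_j-1}$. The norm has mean at most $d_j\sqrt{2M}=Md_j/64$. Deleting a round changes it by at most one, and only if that round is a mark. By Efron–Stein, its variance is at most $\|\mu^j\|_1\le2Md_j$. By Chebyshev's inequality, level $j$ fails with probability at most $1/d_j$.

(E5) *$\alpha_j\le1$ for every $j$.* Given $\bar O_{t_j-1}$, the count defining $\alpha_j$ is binomial with mean $N_jp_j/(3\gamma)=1/(2s_j)$. By Chebyshev's inequality, level $j$ fails with probability at most $2s_j$. By (8), $\sum_j2s_j\le4/\sqrt{d_m}$.

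Since $\bar n\ge d_m\ge10^5$, these failure probabilities sum to less than $1/2$. From now on, assume that all five events hold.

**Identifying the minimizer.** Let
$$\theta=\sum_t\omega_t\sigma_t\mathbf 1(A_t=1)\,e_{i(X_t)},$$
where $e_i$ is the $i$-th basis vector. We check that $\theta\in\Theta$.

A mark has $\omega_t=1$. Any other round with $A_t=1$ is greedy and has $\omega_t\le1/\gamma\le1/2$. By (E1), condition 1 holds and $\nu_j(\theta)$ counts the marks in each level-$j$ cell. Condition 2 holds because $\|\theta\|^2\le\sum_t\omega_t=n\bar W\le2n$.

By (E4), batch $k$ has at most $3Md_k$ marks. Since $z^j+\mu^j\equiv Mv_j\pmod{2M}$,
$$
|\nu_j(\theta)-Mv_j|_\circ\le\|\zeta^j-\mu^j\|_1+\sum_{k>j}3Md_k\le\frac{Md_j}{32}+\frac{3Md_j}{127}\le\frac{Md_j}{16}. \tag{10}
$$
Thus $\theta\in\Theta$ and $v_j(\theta)=v_j$ for every $j$.

The objective (7) equals $F+(\bar W-1)\Gamma$, where
$$
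F(u)=\tfrac12\|u\|^2-\langle\theta,u^0\rangle+\Gamma(u)+\sum_{t:A_t=2}\omega_t\sum_j\chi_j(u^j,S_{j,t}).
$$
At $z=\bar v_j$, every other word gives a negative term in the definition of $\chi_j$. So $\chi_j(\cdot,S)$ has gradient $s_j\bar v_j\mathbf 1(v_j\in S)$ there. By (E3), rounds before $t_j$ contribute nothing to this gradient. Rounds $t\ge t_j$ with $A_t=2$ have $\omega_t=1$, and together they contribute $\alpha_j\bar v_j$.

By (E5) and Lemma 4, $G(\theta,\alpha)$ is a subgradient of $\Gamma$ at $U(\theta)$. The resulting subgradient of $F$ at $U(\theta)$ has components
$$
\tfrac12\theta-\theta+\tfrac12\theta=0\qquad\text{and}\qquad\bar v_j-(1+\alpha_j)\bar v_j+\alpha_j\bar v_j=0\quad(1\le j\le m).
$$
Hence $U(\theta)$ minimizes $F$. Both $F$ and (7) are $1$-strongly convex. By (E2), their difference is $4$-Lipschitz, so Lemma 1 gives $\|\hat u-U(\theta)\|\le4$.

**The risk.** We use only the weaker bound $\|\hat u-U(\theta)\|\le16$. It implies
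$$\langle\hat u^j,\bar v_j\rangle\ge d_j-16\sqrt{d_j}\ge\tfrac78d_j.$$
A fresh observation from $P_{g^*}$ has $a=2$ and $v_j\in S_j$ with probability $p_j/3$. Therefore
$$
P_{g^*}\psi(\hat u,\cdot)\ge\sum_{j=1}^m\frac{p_j}3\cdot\frac{s_jd_j}8=\sum_{j=1}^m\frac{\gamma d_j}{16N_j}\ge\frac m{384M},
$$
where the last step uses $d_j\ge N_j/(24M\gamma)$. ∎

### C.2 Proof of Theorem 5

The upper bound is Theorem 2.

For the lower bound, take one update from each dyadic scale counted by $K_{\mathcal T}(C_0\gamma n^{2/3})$, and keep every eighth one, starting with the first. Successive remaining lengths then have ratio at least $128$. If any update is kept, Theorem 4 applies with $\epsilon_t\equiv1/\gamma$, and its logger follows $\mathcal T$. In all cases,
$$
\Pi(\mathcal T)\gtrsim K_{\mathcal T}(C_0\gamma n^{2/3})\ge K_{\mathcal T}(\gamma n^{2/3})-\log_2C_0-2 .
$$
Theorem 3 also gives $\Pi(\mathcal T)\ge1/128$. Combining the two bounds proves the lower bound.

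It remains to evaluate $K_{\mathcal T}(r)$ at $T/r=n$ and $T/r=n^{1/3}$.

- With no updates, or with updates at powers of two, at most one update occurs after $T/2$. So $1\le K_{\mathcal T}(r)\le3$.
- With $B$ equal batches, the remaining lengths are $iT/B$ for $i\in[B]$, and they skip no dyadic scale. So $K_{\mathcal T}(r)$ is of order $\log(e\min\{B,T/r\})$. The case $B=T$ gives the last row of the table.
- With at most $B$ batches, $K_{\mathcal T}(r)\le\min\{B,2+\log_2(T/r)\}$. One update in each of the largest scales attains this order.

In each case, the two values of $r$ give the same order. ∎

### C.3 Proof of Proposition 1

Use the distribution and logger of Appendix C.1 with $\gamma=2$, $\epsilon_t\equiv1/2$, $m=1$ and $N_1=T/4$. Then $d_1\gtrsim T$ and $p_1\gtrsim1$.

Hypotheses are vectors $f\in[0,1]^{\mathcal C_1}$. The loss is $\ell(f,o)=\mathbf 1(a=2)\max_{v\in S_1}f_v$, where an empty maximum is zero. Let $\nu$ count, in each level-1 cell, the rounds with $A_t=1$ and $W_t=2$. These rounds are exactly the marks. The learning rule is
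$$
\tilde f_v=\min\Big\{1,\Big(2-\frac{16|\nu-Mv|_\circ}{Md_1}\Big)_+\Big\}.
$$
Replacing one pair $(W_t,O_t)$ changes every coordinate of $\tilde f$, and hence the loss, by at most $32/(Md_1)\lesssim1/T$.

On the good event, (10) and the separation of the code give $\tilde f_v=\mathbf 1(v=v_1)$. Hence $R^*(\tilde f)=p_1/3$. By (E3) and (E5), the weighted empirical risk is $2\alpha_1/(Ts_1)=\alpha_1p_1/6\le p_1/6$. ∎

## D Proof of the result on strongly convex losses

**Upper bounds.** Translate so that $R^*$ is minimized at $0$. By (2) and the Lipschitz property, $\|f\|\le2L/\lambda$ on $\mathcal F$. So $\ell_0=\ell-\frac\lambda2\|\cdot\|^2$ is convex and $3L$-Lipschitz, and its penalized risk is $R^*$.

Let $f'$ be the penalized estimator for $\ell_0$, to which Theorems 1–3 apply. Let $f''$ be the unpenalized estimator for $\ell$. Put $\bar W=\sum_th_tW_t$, $\delta=|\bar W-1|$ and $\Delta=\|f'-f''\|$.

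The two objectives differ by $(\bar W-1)\frac\lambda2\|f\|^2$. Adding (2) for the objective of $f'$ to the optimality inequality for $f''$ gives $\Delta^2\le\delta\,\big|\|f'\|^2-\|f''\|^2\big|$. Hence
$$
\Delta\le\delta(\|f'\|+\|f''\|).
$$
This first gives $\Delta\le4\delta L/\lambda$. Using $\|f''\|\le\|f'\|+\Delta$, it then gives $\Delta\le2\delta\|f'\|+4\delta^2L/\lambda$. Therefore $L\Delta\le\frac\lambda2\|f'\|^2+6L^2\delta^2/\lambda$. Applying (2) to $R^*$, we obtain
$$
R^*(f'')-R^*(0)\le2\{R^*(f')-R^*(0)\}+\frac{6L^2}\lambda\delta^2 .
$$
By (1), $\mathbb E\delta^2\le\sum_th_t^2\gamma_t$. By Freedman's inequality, with probability at least $1-2e^{-q}$,
$$\delta^2\lesssim q\sum_th_t^2\gamma_t+q^2\max_th_t^2\gamma_t^2.$$
These terms are dominated by the corresponding bounds in Theorems 1–3, on the stated ranges of $q$.

**Lower bounds.** In Appendix B.2, restrict $f$ to $[-L/\lambda,L/\lambda]$ and add $\frac\lambda2f^2$ to the loss. The excess risk is unchanged and the Lipschitz constant is at most $2L$, so it suffices to rescale $L$.

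In Appendix C.1, restrict $u$ to the ball of radius $\sqrt n$, which contains $U(\theta)$. Add $\|u\|^2/(2n)$ to $\psi$. This adds $\frac\lambda2\|f\|^2$ to $\ell$, and $\psi$ remains $4$-Lipschitz. The unpenalized objective becomes
$$F+(\bar W-1)\big(\tfrac12\|u\|^2+\Gamma\big).$$
On the good event it is $\frac12$-strongly convex and differs from $F$ by an $8$-Lipschitz function. Lemma 1 gives $\|\hat u-U(\theta)\|\le16$, which is all that the risk calculation used. Thus Theorem 4 holds for the unpenalized estimator, and Theorem 5 follows as in Appendix C.2. ∎
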